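\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title[Growth and inference for a nonlinear stochastic wave equation]{The growth exponent of an undamped nonlinear stochastic wave equation and long-time inference for its speed}
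\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the undamped wave equation on an interval, driven by space-time white noise, with a restoring force of order $|u|^{p-1}u$, $p>1$. We prove that, with probability one, the solution grows exactly like $t^{2/(p+3)}$ in every $L^r$ norm with $1\le r\le p+1$. The proof compares the law of the solution with the Gibbs measure at a temperature that increases linearly in time. We then consider the spectral estimator of the speed, built from $N$ Fourier modes observed up to time $T$. For the linear equation it is asymptotically normal at the rate $TN^{3/2}$, however $N$ and $T$ tend to infinity. For the nonlinear equation we find two thresholds. With $\alpha=(p-1)/(p+3)$, the observed information keeps its linear size when $N\gg T^\alpha$, and the estimator is then consistent, while the information is of smaller order when $N\ll T^\alpha$. For $N\ge T^{3\alpha}$, the linear central limit theorem survives if and only if $N\gg T^{2+4\alpha}$. In the cubic case the growth is $t^{1/3}$ and the thresholds are $T^{1/3}$ and $T^{10/3}$.
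\end{abstract}

\maketitle

\section{Introduction and main results}

The object of this paper is the stochastic partial differential equation (SPDE)
\begin{equation}\label{eq}
\frac{\partial^2u}{\partial t^2}=\lambda\frac{\partial^2u}{\partial x^2}-f(u)+\sigma\dot W(t),\qquad t>0,\quad 0<x<\pi,
\end{equation}
in which $\dot W$ is a space-time white noise and $\lambda,\sigma>0$. Our standing assumptions are that, for some real $p>1$ and $\kappa>0$,
\begin{align}
&f\in C^1(\R),\qquad f(0)=0,\qquad \lim_{|y|\to\infty}\frac{f'(y)}{|y|^{p-1}}=\kappa;\label{force}\\
&u|_{t=0}=\partial_tu|_{t=0}=0,\qquad u|_{x=0}=u|_{x=\pi}=0.\label{data}
\end{align}
They cover $f(u)=|u|^{p-1}u$ and the double-well force $f(u)=u^3-u$. There is no damping, so the noise heats the string indefinitely.

Inference for the speed $\lambda$ has been developed for the linear equation, $f=0$. Liu and Lototsky \cite{LL} studied the maximum likelihood estimator (MLE) based on $N$ Fourier modes on a fixed window $[0,T]$. Delgado-Vences and Pavon-Espa\~nol \cite{DP} let $N$ and $T$ grow together, as \cite{CDK} had done for the heat equation. Later work treats local measurements \cite{Zi,TZ}, fractional noise \cite{PR} and discrete observations \cite{TTZ}; the nonlinear equation is proposed for future study in \cite[Remark 3.5]{TTZ}. For parabolic equations on a fixed window, a nonlinearity of lower order is known to leave the asymptotics of the estimators unchanged, see \cite{CGH,PS,ACP}. The proofs split the solution into the linear solution and a smoother remainder.

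This splitting is not enough for \eqref{eq} as $T\to\infty$. The factor $T$ in the rate of \cite{DP}, in place of the ergodic $\sqrt T$, comes from the growth of the solution, so the first question is how fast the nonlinear solution grows. The energy does not answer it, because it is infinite at every positive time. Growth estimates for undamped waves with white noise have been obtained from Gronwall arguments for the remainder. For instance, Gubinelli, Koch, Oh and Tolomeo \cite[Remark 1.3]{GKOT} get a double exponential upper bound for the (more singular) renormalized cubic equation in two dimensions. We are not aware of any earlier determination of the true order of growth, in any dimension. Our first main result gives it for \eqref{eq}.

\begin{theorem}\label{th:growth}
Assume \eqref{force} and \eqref{data}. There are deterministic constants $0<c\le C<\infty$ such that, with probability one, the solution of \eqref{eq} is global and, for all sufficiently large $t$,
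\[
c\,t^{\frac2{p+3}}\le\|u(t)\|_{L^r(0,\pi)}\le C\,t^{\frac2{p+3}},\qquad 1\le r\le p+1.
\]
\end{theorem}

The exponent is strictly smaller than the exponent $1/2$ of the linear equation. Thus the smoother remainder cancels the linear solution to leading order. The exponent is also strictly larger than $1/(p+1)$, which is the bound given by the energy when the noise has finite trace.

To state the second main result, let $e_k(x)=\sqrt{2/\pi}\sin(kx)$, $u_k=\inner{u}{e_k}$ and $v_k=\dot u_k$. Define
\[
J_{N,T}=\sum_{k=1}^Nk^4\int_0^Tu_k^2\,dt,\qquad
\Lambda_{N,T}=\sum_{k=1}^Nk^2\int_0^Tu_k\inner{f(u)}{e_k}\,dt,
\]
\begin{equation}\label{estimators}
\widehat\lambda_{N,T}=-\frac1{J_{N,T}}\sum_{k=1}^Nk^2\int_0^Tu_k\,dv_k,\qquad
\widetilde\lambda_{N,T}=\widehat\lambda_{N,T}-\frac{\Lambda_{N,T}}{J_{N,T}}.
\end{equation}
The estimator $\widehat\lambda_{N,T}$ is that of \cite{LL,DP}. It uses only $N$ modes and does not involve $f$. The corrected version $\widetilde\lambda_{N,T}$ is modeled on \cite{CGH} and also needs $N$ modes of $f(u)$. As is customary, we call $J_{N,T}/\sigma^2$ the observed information.

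\begin{theorem}\label{th:est}
Assume \eqref{force} and \eqref{data}, and put $\alpha=\frac{p-1}{p+3}$. Let $T\to\infty$, with $N=N(T)\ge1$ deterministic.
\begin{enumerate}
\item[(i)] With probability one,
\[
\frac{J_{N,T}}{T^2N^3}\longrightarrow
\begin{cases}\sigma^2/(12\lambda),&\text{if }N/T^\alpha\to\infty,\\ 0,&\text{if }N/T^\alpha\to0.\end{cases}
\]
\item[(ii)] If $N/T^\alpha\to\infty$, both estimators are strongly consistent, and
$TN^{3/2}(\widetilde\lambda_{N,T}-\lambda)\to\mathcal N(0,12\lambda)$ in distribution.
\item[(iii)] If $N\ge T^{3\alpha}$, then with probability one
\[
\widehat\lambda_{N,T}-\widetilde\lambda_{N,T}\sim\frac{6\kappa}{\pi N^2T^2}\int_0^Tt\int_0^\pi|u(t,x)|^{p-1}dx\,dt\asymp\frac{T^{2\alpha}}{N^2},
\]
with deterministic constants in $\asymp$. In this range,
$TN^{3/2}(\widehat\lambda_{N,T}-\lambda)\to\mathcal N(0,12\lambda)$ in distribution if and only if $N/T^{2+4\alpha}\to\infty$.
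\end{enumerate}
\end{theorem}

For comparison we recall the linear result, which imposes no relation between $N$ and $T$. It is not used in our proofs.

\begin{theorem}[{\cite[Theorem 1.1]{DP}}]\label{th:linear}
If $f=0$ and \eqref{data} holds, then as $N,T\to\infty$ the estimator $\widehat\lambda_{N,T}$ is strongly consistent and $TN^{3/2}(\widehat\lambda_{N,T}-\lambda)\to\mathcal N(0,12\lambda)$ in distribution.
\end{theorem}

For the cubic equation, Theorem \ref{th:est} shows that $N\gg T^{1/3}$ modes are enough for consistency. On the other hand, for $T\le N\ll T^{10/3}$ the confidence intervals suggested by Theorem \ref{th:linear} have coverage tending to zero.

The exponents can be guessed as follows. At time $t$ each high mode has energy of order $t$. If the nonlinearity suppresses the modes below a frequency $m$, the amplitude $a$ satisfies $a^2\approx t\sum_{k>m}k^{-2}\approx t/m$. The frequency $m$ is fixed by $m^2\approx f'(a)$. This gives $a\approx t^{2/(p+3)}$ and $m\approx t^\alpha$. The difficulty is to justify this without any ergodicity of the Hamiltonian flow. We prove that the law at time $t$ of a suitably started solution has a density with respect to the Gibbs measure at temperature $\sigma^2t/2$, with $L^{4/3}$ norm at most $\exp(Ct^\alpha)$. Under the Gibbs measure, an amplitude that is wrong by a large constant factor has probability $\exp(-C't^\alpha)$ with $C'$ large. The comparison is therefore just strong enough for both bounds in Theorem \ref{th:growth}.

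Comparison with a moving Gibbs state goes back to Yau's relative entropy method \cite{Yau}. Correcting a reference measure by a modified energy is familiar from work on quasi-invariance \cite{OT}, and the corrector $\inner{u}{\partial_tu}$ from hypocoercivity \cite{Vi}. With that corrector one is left with the term $\int(\frac12uf(u)-F(u))\,dx$, where $F'=f$, which has the wrong sign. The new step is to replace $u$ in the corrector by a field whose Littlewood--Paley blocks are clipped slightly above the thermal level. The construction is reminiscent of wavelet thresholding \cite{DJ}. We control its cost by a nonlinear Bernstein inequality of the type of \cite{Pl,Da}. Global existence follows as in Bourgain's argument \cite{Bo}.

\begin{remark}
We do not prove that $t^{-2/(p+3)}\|u(t)\|_{L^r}$ converges. Part (i) of Theorem \ref{th:est} concerns the observed information and is not a lower bound for all estimators. For $T^\alpha\ll N<T^{3\alpha}$ we only prove $\widehat\lambda_{N,T}-\widetilde\lambda_{N,T}=O(T^\alpha/N)$.
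\end{remark}

Section \ref{s:frame} fixes the notion of solution and the Gibbs measures. Section \ref{s:gibbs} contains the comparison theorem. Theorem \ref{th:growth} is proved in Section \ref{s:growth} and Theorem \ref{th:est} in Section \ref{s:est}. Three technical proofs are placed in Appendix \ref{a:proofs}, and the Gaussian tools are listed in Appendix \ref{a:gauss}.

\section{Framework}\label{s:frame}

Put $\varkappa=\sqrt2\lambda^{3/4}/\sigma$. The function $\varkappa u(t/\sqrt\lambda,x)$ solves \eqref{eq} with $\lambda=1$, $\sigma=\sqrt2$ and the force $\varkappa f(\cdot/\varkappa)/\lambda$, which satisfies \eqref{force} with the same $p$. This change multiplies $T$ by $\sqrt\lambda$ and $J_{N,T}$ by $\varkappa^2\sqrt\lambda$. It divides both estimators, as well as $\kappa|u|^{p-1}$, by $\lambda$. Hence we assume from now on that
\[
\lambda=1,\qquad\sigma^2=2,
\]
and prove Theorem \ref{th:est}(iii) for $N\ge c_0T^{3\alpha}$ with any fixed $c_0>0$. Throughout,
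\begin{equation}\label{scales}
a=a_t=t^{\frac2{p+3}},\quad m=m_t=t^\alpha,\qquad\text{so that}\qquad a^2=\frac tm,\quad a^{p-1}=m^2,\quad a^{p+1}=tm.
\end{equation}
The letters $c,C$ denote positive deterministic constants whose values may vary.

We write $\|\cdot\|_r$ for the norm of $L^r(0,\pi)$ and $\inner{\cdot}{\cdot}$ for the inner product of $L^2(0,\pi)$. The space $H^\gamma$ consists of the sine series with $\|y\|_{H^\gamma}^2=\sum_kk^{2\gamma}y_k^2<\infty$, and $A=-\partial_x^2$. Let $\Pi_n$ be the orthogonal projection onto $E_n=\operatorname{span}(e_1,\dots,e_n)$, and $\Pi_n^\perp=I-\Pi_n$. Sine series are regarded as odd $2\pi$-periodic functions. We use the classical inequalities of M.~Riesz, Bernstein and Nikol'skii: for $1<r<\infty$,
\begin{equation}\label{classical}
\|\Pi_ny\|_r+n^{-2}\|A\Pi_ny\|_r+n^{-1/r}\|\Pi_ny\|_\infty\le C_r\|y\|_r .
\end{equation}

Let $\gamma=\frac12-\frac1{2p}$ and $\cX=H^\gamma\times H^{\gamma-1}$. Since $H^\gamma\subset L^{2p}$, the map $u\mapsto f(u)$ from $H^\gamma$ to $L^2$ is Lipschitz on bounded sets. The wave group $S(t)$ rotates each pair $(ku_k,v_k)$, so it is unitary on $\cX$ and on $H^1\times H^0$. The stochastic convolution
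\[
\Psi_s(t)=\sqrt2\int_s^tS(t-r)(0,dW(r))
\]
is $S(t)$ applied to a continuous $\cX$-valued martingale, because $\sum_kk^{2\gamma-2}<\infty$. In particular $\bE\sup_{s\le t\le T}\|\Psi_s(t)\|_\cX^2\le CT$.

\begin{definition}
A solution started at time $s\ge0$ is a continuous adapted $\cX$-valued process $U=(u,v)$ such that
\[
U(t)=S(t-s)U(s)+\Psi_s(t)-\int_s^tS(t-r)\big(0,f(u(r))\big)\,dr .
\]
\end{definition}

The contraction principle, applied path by path, gives a unique solution up to a time $t^*>s$, and $\|U(t)\|_\cX$ is unbounded on $[s,t^*)$ if $t^*<\infty$. For $t<t^*$,
\begin{equation}\label{duhamel}
\|U(t)\|_\cX\le\|U(s)\|_\cX+\|\Psi_s(t)\|_\cX+\int_s^t\|f(u(r))\|_2\,dr .
\end{equation}
The modes satisfy
\begin{equation}\label{modes}
du_k=v_k\,dt,\qquad dv_k=-\big(k^2u_k+\inner{f(u)}{e_k}\big)dt+\sqrt2\,dw_k,
\end{equation}
where the $w_k$ are independent standard Brownian motions.

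Let $z_k,z_k'$ be independent standard normal variables, and let $\mu_t$ be the law on $\cX$ of
\[
\sqrt t\,\Big(\phi,\ \sum_kz_k'e_k\Big),\qquad \phi=\sum_k\frac{z_k}{k}e_k .
\]
The function $\phi$ is a Brownian bridge on $[0,\pi]$, with Cameron--Martin space $H^1$. By \eqref{force} we can choose a primitive $F$ of $f$ with $F(y)\ge1+c|y|^{p+1}$. The unnormalized Gibbs measure at temperature $t$ is
\[
d\nu_t=\exp\Big(-\frac1t\int_0^\pi F(u)\,dx\Big)d\mu_t .
\]
It is equivalent to $\mu_t$, and $\nu_t\le\mu_t$.

\section{Comparison with the Gibbs measures}\label{s:gibbs}

For $s>0$, let $\bQ_s$ be the law of the solution started at time $s$ from the distribution $\nu_s/\nu_s(\cX)$, independently of the noise. In this section $s$ is fixed, $t\ge s$, and constants depend only on $f$ and $s$ unless indicated.

\begin{theorem}\label{th:comp}
Under $\bQ_s$ the solution is global. For every $t\ge s$ and every Borel function $\Phi:\cX\to[0,\infty]$,
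\begin{equation}\label{comp}
\bE_{\bQ_s}\Phi(U(t))\le \exp(Ct^\alpha)\Big(\int\Phi^4\,d\nu_t\Big)^{1/4}.
\end{equation}
\end{theorem}

We first construct the corrector, then prove the estimate in dimension $n$ with constants independent of $n$, and finally let $n\to\infty$.

\subsection{The clipped field}

Fix $\varphi\in C_c^\infty((\frac12,2))$ with $0\le\varphi\le1$ and $\sum_{j\ge0}\varphi(2^{-j}y)^2=1$ for $y\ge1$. Define $P_je_k=\varphi(2^{-j}k)e_k$, so that $\sum_jP_j^2=I$. By Poisson summation, $P_j$ is a convolution on the circle with a kernel whose $L^1$ norm is bounded uniformly in $j$. Put
\[
\eta(y)=\frac{y^6}{1+y^6},\qquad\omega(y)=\int_0^y(1-\eta(r))\,dr,\qquad
\tau_j=\frac{a}{(2^j/m)^{1/4}+(m/2^j)^{1/4}} .
\]
The function $\omega$ is odd and smooth, and $\omega(y)$ and $y\omega'(y)$ are bounded. The levels $\tau_j=\tau_j(t)$ satisfy $\sum_j\tau_j\le Ca$ and $|\dot\tau_j|\le C\tau_j/t$. For $u\in E_n$ write $\theta_j=P_ju/\tau_j$ and define
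\[
Z(t,u)=\Pi_n\sum_j\tau_jP_j\,\omega(\theta_j),\qquad B=I-D_uZ,\qquad
\Gamma=\sum_j\int_0^\pi\eta(\theta_j)(\partial_xP_ju)^2dx .
\]
These sums are finite, $Z$ is smooth, and $B$ is an operator on $E_n$. If $\omega$ were the identity, $Z$ would equal $u$.

The next lemma is proved in Appendix \ref{a:proofs}.

\begin{lemma}\label{l:bern}
There is an absolute constant $c>0$ such that, for every $j\ge0$ and every $\theta\in\operatorname{span}\{e_k:2^{j-1}\le k\le2^{j+1}\}$,
\[
\int_0^\pi\eta(\theta)(\partial_x\theta)^2dx\ge c\,4^j\int_0^\pi\eta(\theta)\theta^2dx .
\]
\end{lemma}

\begin{lemma}\label{l:clip}
Uniformly in $n$, $t\ge s$ and $u\in E_n$:
\begin{enumerate}
\item[(a)] $\|Z\|_{p+1}\le Ca$ and $\|\partial_tZ\|_2\le Ca/t$;
\item[(b)] $B$ is symmetric, $0\le B\le I$, and $\inner{Z}{Au}=\|\partial_xu\|_2^2-\Gamma$;
\item[(c)] $\tr B\le\dfrac{\Gamma}{2t}+Cm$.
\end{enumerate}
\end{lemma}

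\begin{proof}
Before $\Pi_n$ is applied, the sum defining $Z$ is bounded in the supremum norm by $C\sum_j\tau_j$. Its time derivative $\sum_j\dot\tau_jP_j[\omega(\theta_j)-\theta_j\omega'(\theta_j)]$ is bounded by $C\sum_j|\dot\tau_j|$. Now (a) follows from \eqref{classical}.

Since $\omega'=1-\eta$ and $\sum_jP_j^2=I$, we have
\[
\inner{y}{By'}=\sum_j\int_0^\pi\eta(\theta_j)\,P_jy\,P_jy'\,dx,\qquad y,y'\in E_n .
\]
Thus $B$ is symmetric and $0\le B\le I$. Integration by parts gives
\[
\inner{Z}{Au}=\sum_j\tau_j\inner{\omega(\theta_j)}{AP_ju}=\sum_j\int_0^\pi(1-\eta(\theta_j))(\partial_xP_ju)^2dx,
\]
which completes (b).

The formula for $B$ shows that $\tr B\le\sum_j2^{j+1}\int_0^\pi\eta(\theta_j)\,dx$. The terms with $2^j<m$ add up to at most $Cm$. For the other terms put $r_j=2^j/m\ge1$. By \eqref{scales}, $4^j\tau_j^2/t\ge\frac142^jr_j^{1/2}$. Lemma \ref{l:bern} therefore gives
\[
\tr B-\frac\Gamma{2t}\le Cm+\sum_{j:\,r_j\ge1}2^j\int_0^\pi\eta(\theta_j)\big(2-c\,r_j^{1/2}\theta_j^2\big)dx .
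\]
The integrand is positive only where $\theta_j^2\le Cr_j^{-1/2}$, and there $\eta(\theta_j)\le\theta_j^6\le Cr_j^{-3/2}$. The $j$-th term is thus at most $C2^jr_j^{-3/2}=Cm\,r_j^{-1/2}$. Summing this geometric series proves (c).
\end{proof}

\subsection{The finite-dimensional estimate}

By local mollification and a partition of unity, choose $F_n\in C^\infty(\R)$ such that, with $f_n=F_n'$,
\[
\sup_\R|F_n-F|+\sup_\R|f_n-f|\le1/n .
\]
Then $F_n(y)\ge c|y|^{p+1}$ and $|f_n(y)|\le C(1+|y|^p)$, uniformly in $n$. We denote the Euclidean ($L^2$) norm of $E_n$ by $|\cdot|$ and set
\[
V(u)=\frac12\|\partial_xu\|_2^2+\int_0^\pi F_n(u)\,dx,\qquad\mathcal H(u,v)=\frac12|v|^2+V(u).
\]
Thus $\nabla V(u)=Au+\Pi_nf_n(u)$. The Galerkin system
\begin{equation}\label{galerkin}
du=v\,dt,\qquad dv=-\nabla V(u)\,dt+\sqrt2\,\Pi_ndW
\end{equation}
has generator $Y+\Delta_v$, where $Y=v\cdot\nabla_u-\nabla V\cdot\nabla_v$. Its formal adjoint is $\mathcal L^*=-Y+\Delta_v$. Let
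\[
\rho^0_t=\frac{n!}{(2\pi t)^n}e^{-\mathcal H/t},\qquad b(t,u)=\frac{Z(t,u)}{2t},\qquad
\rho_t(u,v)=\rho_t^0(u,\bar v),\qquad\bar v=v-b(t,u).
\]
The function $\rho_t^0$ is the density of the projection of $\mu_t$, multiplied by $\exp(-\int F_n(u)\,dx/t)$. Hence $\rho^0_t$ and $\rho_t$ have mass at most one. Since $|b|^2/t\le Ca^2/t^3\le C$, Gaussian integration in $v$ gives
\begin{equation}\label{shift}
\int(\rho_t^0/\rho_t)^{3/2}\rho_t\le C,\qquad\int(\rho_t/\rho^0_t)^4\rho^0_t\le C .
\end{equation}
In this subsection, integrals without a differential are over $E_n\times E_n$.

The following identity is the reason for the choice of $b$. The dimension $n$, the kinetic energy and the gradient energy all cancel from it.

\begin{lemma}\label{l:R}
Let $R=(\mathcal L^*\rho-\partial_t\rho)/\rho$ and $\zeta=\partial_tb+(D_ub)b$. Then
\begin{equation}\label{R}
R=\frac{\inner{\bar v}{B\bar v}-\Gamma}{2t^2}
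+\frac1{t^2}\Big(\frac12\inner{Z}{f_n(u)}-\int_0^\pi F_n(u)\,dx\Big)-\frac{\inner{\bar v}{\zeta}}t .
\end{equation}
Moreover, for every bounded, locally Lipschitz $h$ with $\int|\nabla_vh|^2\rho_t<\infty$,
\begin{equation}\label{form}
\int Rh^2\rho_t\le\frac83\int|\nabla_vh|^2\rho_t+\frac{Cm}t\int h^2\rho_t .
\end{equation}
\end{lemma}

\begin{proof}
Up to a constant, $-\log\rho$ equals $\Theta=(\frac12|\bar v|^2+V)/t+n\log t$. Hence
$R=\partial_t\Theta+Y\Theta+|\nabla_v\Theta|^2-\Delta_v\Theta$, where
\begin{align*}
\partial_t\Theta&=-\frac{|\bar v|^2}{2t^2}-\frac V{t^2}-\frac{\inner{\bar v}{\partial_tb}}t+\frac nt,\\
Y\Theta&=\frac{\inner{b}{\nabla V}-\inner{\bar v}{(D_ub)\bar v}-\inner{\bar v}{(D_ub)b}}t,\\
|\nabla_v\Theta|^2-\Delta_v\Theta&=\frac{|\bar v|^2}{t^2}-\frac nt .
\end{align*}
We have $D_ub=(I-B)/(2t)$ and, by Lemma \ref{l:clip}(b),
\[
2t\inner{b}{\nabla V}=\|\partial_xu\|_2^2-\Gamma+\inner{Z}{f_n(u)} .
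\]
Adding the three lines gives \eqref{R}.

We estimate the three terms of \eqref{R} in turn. For fixed $(t,u)$, the function $\rho_t$ is proportional to the $\mathcal N(0,tI)$ density of $\bar v$, and $B$ and $\zeta$ do not depend on $v$. Expanding the square and integrating by parts in $v$,
\[
0\le\int\Big|B^{1/2}\Big(\nabla_vh-\frac{\bar vh}{2t}\Big)\Big|^2\rho_t
=\int\inner{\nabla_vh}{B\nabla_vh}\rho_t+\int\Big(\frac{\tr B}{2t}-\frac{\inner{\bar v}{B\bar v}}{4t^2}\Big)h^2\rho_t .
\]
Since $B\le I$, Lemma \ref{l:clip}(c) yields
\[
\int\frac{\inner{\bar v}{B\bar v}-\Gamma}{2t^2}h^2\rho_t\le2\int|\nabla_vh|^2\rho_t+\frac{Cm}t\int h^2\rho_t .
\]
For the second term, Lemma \ref{l:clip}(a) and the inequalities of H\"older and Young give
\[
\frac12\inner{Z}{f_n(u)}-\int_0^\pi F_n(u)\,dx\le Ca\big(1+\|u\|_{p+1}^p\big)-c\|u\|_{p+1}^{p+1}\le Ca^{p+1}=Ctm .
\]
For the third, another integration by parts gives
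\[
-\int\frac{\inner{\bar v}{\zeta}}th^2\rho_t=-2\int h\inner{\zeta}{\nabla_vh}\rho_t
\le\frac23\int|\nabla_vh|^2\rho_t+\frac32\int|\zeta|^2h^2\rho_t ,
\]
and $|\zeta|^2\le Ca^2/t^4\le Cm/t$ by Lemma \ref{l:clip}(a),(b). The three bounds add up to \eqref{form}.
\end{proof}

Let $q_t$ be the density at time $t$ of the system \eqref{galerkin}, started from the sub-probability density $q_s=\rho_s^0$.

\begin{proposition}\label{p:finite}
For every Borel $\Phi\ge0$ on $E_n\times E_n$, with $C$ independent of $n$,
\[
\int\Phi\,q_t\le e^{Cm}\Big(\int\Phi^4\rho_t^0\Big)^{1/4}.
\]
\end{proposition}

\begin{proof}
We first record the regularity of $q$. Fix a path of $\mathsf w(t)=\sqrt2\,\Pi_n(W(t)-W(s))$. The pair $(u,v-\mathsf w)$ solves an ordinary differential equation with a divergence-free field, and $\frac d{dt}\mathcal H(u,v-\mathsf w)=\inner{\nabla V}{\mathsf w}$. Since $|\nabla V|\le C_n(1+V)$, solutions cannot explode in either direction of time. The solution map $\Xi_t$ of \eqref{galerkin} is therefore a volume-preserving diffeomorphism, and $q_t=\bE[q_s\circ\Xi_t^{-1}]$. It follows that $q$ is positive and jointly continuous. By Scheff\'e's lemma, $t\mapsto q_t$ is continuous in $L^1$. Finally, $\partial_tq=\mathcal L^*q$ and $[\partial_{v_k},\partial_t+Y]=\partial_{u_k}$, so $q$ is smooth for $t>s$ by H\"ormander's hypoellipticity theorem \cite{Ho}.

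Put $g=q/\rho$. For $M>0$, let $\beta$ be the $C^1$ function that equals $y^{3/2}$ on $[0,M]$ and is affine on $[M,\infty)$. With $h=(g\wedge M)^{3/4}$ we have, almost everywhere,
\[
g\beta'(g)-\beta(g)=\tfrac12h^2,\qquad\beta''(g)|\nabla_vg|^2=\tfrac43|\nabla_vh|^2,\qquad h^2\le\beta(g)\le\tfrac32M^{1/2}g .
\]
The function $\beta(g)$ is locally $C^{1,1}$, and the chain rule gives
\[
(\partial_t-\mathcal L^*)\big(\beta(g)\rho\big)
=\big[(g\beta'(g)-\beta(g))R-\beta''(g)|\nabla_vg|^2\big]\rho
=\Big[\frac12Rh^2-\frac43|\nabla_vh|^2\Big]\rho .
\]
We test this with $\chi(\mathcal H/r)$, where $\chi\in C_c^\infty(\R)$, $0\le\chi\le1$ and $\chi=1$ near $0$. This test function has compact support, it is annihilated by $Y$, and $|\Delta_v\chi(\mathcal H/r)|\le C_n/r$. Also $h$ is bounded and $R$ has polynomial growth in $(u,v)$. Letting $r\to\infty$ and using Fatou's lemma, we find that $I(t)=\int\beta(g_t)\rho_t$ satisfies
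\[
I(t_2)+\frac43\int_{t_1}^{t_2}\!\!\int|\nabla_vh|^2\rho_t\,dt\le I(t_1)+\frac12\int_{t_1}^{t_2}\!\!\int Rh^2\rho_t\,dt<\infty,\qquad s<t_1<t_2 .
\]
In particular \eqref{form} applies for almost every $t$, and
\[
I(t_2)\le I(t_1)+C\int_{t_1}^{t_2}t^{\alpha-1}I(t)\,dt .
\]
The map $(q,\rho)\mapsto\rho\beta(q/\rho)$ is Lipschitz, so $I$ is continuous on $[s,\infty)$. By \eqref{shift}, $I(s)\le C$. Gronwall's lemma gives $I(t)\le e^{Ct^\alpha}$, with $C$ independent of $M$ and $n$. Letting $M\to\infty$, we obtain $\int g_t^{3/2}\rho_t\le e^{Cm}$. Two applications of H\"older's inequality and \eqref{shift} now give
\[
\int\Phi\,q_t\le e^{Cm}\Big(\int\Phi^3\rho_t\Big)^{1/3}\le e^{Cm}\Big(\int\Phi^4\rho_t^0\Big)^{1/4}.\qedhere
\]
\end{proof}

\subsection{Passage to the limit}

\begin{proof}[Proof of Theorem \ref{th:comp}]
Let $U(s)$ have law $\mu_s$ and be independent of the noise. Let $U$ be the solution on $[s,t^*)$, and let $U^n$ solve \eqref{galerkin} with $U^n(s)=\Pi_nU(s)$. The projections commute with $S(t)$ and converge to the identity uniformly on compact sets. Hence the local Lipschitz property of $f$ and Gronwall's lemma show that, almost surely, $U^n\to U$ in $\cX$ uniformly on compact subintervals of $[s,t^*)$. Put
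\[
G_n=\exp\Big(-\frac1s\int_0^\pi F_n(\Pi_nu(s))\,dx\Big),\qquad G=\exp\Big(-\frac1s\int_0^\pi F(u(s))\,dx\Big).
\]
Then $G_n\le1$ and $G_n\to G>0$, and $\bQ_s$ is the law of $U$ under the weight $G/\bE G$. Proposition \ref{p:finite} reads
\begin{equation}\label{prelimit}
\bE\big[G_n\Phi(U^n(t))\big]\le e^{Cm}\Big(\int\Phi(\Pi_nu,\Pi_nv)^4\,e^{-\frac1t\int_0^\pi F_n(\Pi_nu)dx}\,d\mu_t\Big)^{1/4}.
\end{equation}
For $\Phi=\|f(u)\|_2\le C(1+\|u\|_{H^\gamma}^p)$, the right side is bounded uniformly in $n$ and $t\in[s,T]$. By Fatou's lemma, $\bE[G\int_s^{T\wedge t^*}\|f(u)\|_2\,dt]<\infty$. In view of \eqref{duhamel}, $t^*=\infty$ almost surely.

For bounded continuous $\Phi\ge0$, dominated convergence in \eqref{prelimit} gives \eqref{comp}. Bounded continuous functions are dense in $L^4$ of the sum of $\nu_t$ and the law of $U(t)$ under $\bQ_s$. Therefore \eqref{comp} extends to bounded Borel $\Phi\ge 0$, and then to all $\Phi\ge0$ by monotone convergence.
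\end{proof}

We now return to the initial condition \eqref{data}.

\begin{corollary}\label{c:ac}
The solution with $U(0)=0$ is global, and the law of $(U(t))_{t\ge1}$ is absolutely continuous with respect to $\bQ_1$.
\end{corollary}

\begin{proof}
Fix $s>0$. For $\Psi_0(s)$, the pairs $(ku_k,v_k)$ are independent centered Gaussian vectors with positive definite covariances
\[
2\int_0^s\begin{pmatrix}\sin^2kr&\sin kr\cos kr\\ \sin kr\cos kr&\cos^2kr\end{pmatrix}dr=sI+O(1/k).
\]
By (G4) of Appendix \ref{a:gauss}, the law of $\Psi_0(s)$ is equivalent to $\mu_s$, hence to $\nu_s$. Replace $f(u)$ by $\chi(\|u\|_{H^\gamma}/r)f(u)$, with $\chi$ as above. This drift is bounded and Lipschitz with values in $L^2$. By Girsanov's theorem \cite[Chapter 10]{DPZ}, the law at time $s$ of the modified solution is equivalent to that of $\Psi_0(s)$. On $\{t^*>s\}$ the modified solution at time $s$ equals $U(s)$ for all large integers $r$. Thus $\bP(t^*>s,\,U(s)\in\cdot)$ is absolutely continuous with respect to $\nu_s$.

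The Markov property and Theorem \ref{th:comp} give $\bP(s<t^*<\infty)=0$. Letting $s\downarrow0$ shows that $t^*=\infty$. The choice $s=1$ gives the second assertion.
\end{proof}

\section{Growth of the solution}\label{s:growth}

Write $\bQ=\bQ_1$ and let $t\ge1$, so that $m\ge1$. We shall use two consequences of Theorem \ref{th:comp}. First, there is a constant $K_0$ such that, for Borel sets $O\subset\cX$,
\begin{equation}\label{transfer}
\nu_t(O)\le e^{-K_0m}\quad\Longrightarrow\quad\bQ(U(t)\in O)\le e^{-m}.
\end{equation}
Second, let $[\,\cdot\,]$ be a lower semicontinuous seminorm on $H^\gamma$, with values in $[0,\infty]$, such that $[\phi]<\infty$ almost surely. Jensen's inequality, \eqref{comp} and (G1) give, for $r\ge1$,
\begin{equation}\label{moments}
\bE_\bQ[u(t)]^r\le\big(\bE_\bQ[u(t)]^{rm}\big)^{1/m}\le C\Big(\int[u]^{4rm}d\mu_t\Big)^{1/(4m)}\le C_r(tm)^{r/2}.
\end{equation}

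\begin{lemma}\label{l:size}
For every sufficiently large constant $M$ and all $t\ge1$,
\[
\bQ\big(\|u(t)\|_{p+1}>Ma\big)\le e^{-m},\qquad\bQ\big(\|u(t)\|_2<a/M\big)\le e^{-m}.
\]
\end{lemma}

\begin{proof}
Since $F(y)\ge c|y|^{p+1}$ and $a^{p+1}=tm$, we have $\nu_t(\|u\|_{p+1}>Ma)\le\exp(-cM^{p+1}m)$.

Next let $M\ge2$ and $K=\lceil M^2m/4\rceil\le M^2m/2$. If $\|\sqrt t\phi\|_2^2<a^2/M^2=t/(M^2m)$, then
\[
\sum_{k\le K}z_k^2\le K^2\|\phi\|_2^2<\frac{K^2}{M^2m}\le\frac K2 .
\]
By the Chernoff bound this has probability at most $e^{-K/16}$. Hence $\nu_t(\|u\|_2<a/M)\le\exp(-M^2m/64)$. Both claims follow from \eqref{transfer}.
\end{proof}

Note that, by H\"older's inequality and because $p+1>2$,
\begin{equation}\label{interp}
\|u\|_2\ge a/M\ \text{ and }\ \|u\|_{p+1}\le Ma\quad\Longrightarrow\quad\int_0^\pi|u|^rdx\asymp a^r\quad(0<r\le p+1),
\end{equation}
with constants depending only on $M$, $p$ and $r$.

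\begin{proof}[Proof of Theorem \ref{th:growth}]
By Corollary \ref{c:ac} we may work under $\bQ$. From \eqref{duhamel} and \eqref{moments}, applied to the $H^\gamma$ norm, we get $\bE_\bQ\sup_{1\le t\le T}\|U(t)\|_\cX\le CT^{p+1}$. The Borel--Cantelli lemma along $T=2^i$ shows that, almost surely, $\|U(t)\|_\cX\le t^{p+2}$ for large $t$.

Let $\delta=\frac1{p+1}-\frac1{2p}>0$, so that $H^{\gamma-\delta}\subset L^{p+1}$. We have $u(t)-u(t')=\int_{t'}^tv\,dr$ in $H^{\gamma-1}$. Interpolating between $H^\gamma$ and $H^{\gamma-1}$ gives, for large $t'\le t$,
\[
\|u(t)-u(t')\|_{p+1}\le Ct^{p+2}(t-t')^\delta .
\]
Take $t_i=i^\varepsilon$, with $\varepsilon>0$ so small that $\delta(1/\varepsilon-1)>p+2$. Since $t_{i+1}-t_i\le t_i^{1-1/\varepsilon}$, the oscillation of $u$ in $L^{p+1}$ over $[t_i,t_{i+1}]$ tends to zero. Also $\sum_i\exp(-t_i^\alpha)<\infty$. By Lemma \ref{l:size} and the Borel--Cantelli lemma, almost surely $\|u(t)\|_{p+1}\le2Ma_t$ and $\|u(t)\|_2\ge a_t/(2M)$ for all large $t$. We conclude by \eqref{interp} with $r=1$ and H\"older's inequality.
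\end{proof}

\section{Asymptotic properties of the estimators}\label{s:est}

Set $j_N(u)=\|A\Pi_Nu\|_2^2$ and $\ell_N(u)=\inner{A\Pi_Nu}{f(u)}$. Then $J_{N,T}=\int_0^Tj_N(u(t))\,dt$ and $\Lambda_{N,T}=\int_0^T\ell_N(u(t))\,dt$. By \eqref{estimators} and \eqref{modes},
\begin{equation}\label{error}
\widetilde\lambda_{N,T}-1=-\frac{\sqrt2\,\xi_{N,T}}{J_{N,T}},\qquad
\widehat\lambda_{N,T}-\widetilde\lambda_{N,T}=\frac{\Lambda_{N,T}}{J_{N,T}},\qquad
\xi_{N,T}=\sum_{k=1}^Nk^2\int_0^Tu_k\,dw_k .
\end{equation}
For fixed $N$, $\xi_{N,\cdot}$ is a continuous local martingale with quadratic variation $J_{N,\cdot}$. Unlike in \cite{DP}, the modes are neither independent nor Gaussian. We show instead that $u(t)/\sqrt t$ lies within distance $C\sqrt m$, in $H^1$, of a typical Brownian bridge.

\subsection{Technical lemmas}

For $y\in H^\gamma$ define the even periodic functions
\begin{align*}
\cD_N(y)&=(\partial_x\Pi_Ny)^2+(A\Pi_Ny)(\Pi_N^\perp y),\\
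\cE_N(y)&=(\partial_x\Pi_Ny)^2+N^{-2}(A\Pi_Ny)^2+N^2(\Pi_N^\perp y)^2,
\end{align*}
and the lower semicontinuous seminorm
\[
[y]=\|y\|_{p+1}+\sup_{N\ge1}N^{-1/2}\|\cE_N(y)^{1/2}\|_{p+1}.
\]
Write $f(u)=f(\Pi_Nu)+(f(u)-f(\Pi_Nu))$ and integrate by parts, using $f(0)=0$. This gives
\begin{equation}\label{split}
\ell_N(u)=\int_0^\pi f'(\Pi_Nu)(\partial_x\Pi_Nu)^2dx
+\int_0^1\!\!\int_0^\pi f'(\Pi_Nu+r\Pi_N^\perp u)(A\Pi_Nu)(\Pi_N^\perp u)\,dx\,dr .
\end{equation}
By H\"older's inequality and \eqref{classical} we obtain the crude bounds
\begin{equation}\label{crude}
j_N(u)\le CN^3[u]^2,\qquad|\ell_N(u)|\le CN(1+[u])^{p+1}.
\end{equation}
Let $\cM_N$ be the operator that averages a periodic function over $[x-N^{-3/4},x+N^{-3/4}]$. The following lemma is proved in Appendix \ref{a:proofs}.

\begin{lemma}\label{l:bridge}
\textup{(a)} If $y=\sum_k\sigma_kz_ke_k$ with $|\sigma_k|\le2/k$, then $\bE[y]^r\le C_r$ for every $r\ge1$.

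\textup{(b)} There are a compact set $\cG\subset H^\gamma$ with $\bP(\phi\in\cG)\ge\frac12$ and numbers $\varepsilon_N\to0$ such that, for all $y\in\cG$ and $N\ge1$,
\begin{gather}
[y]\le C,\qquad|y(x)-y(x')|\le C|x-x'|^{1/3},\qquad\|\Pi_N^\perp y\|_\infty\le CN^{-1/3},\label{good1}\\
\Big|\frac{j_N(y)}{N^3}-\frac13\Big|\le\varepsilon_N,\qquad
\Big\|\frac{\cM_N\cD_N(y)}N-\frac1\pi\Big\|_{(p+1)/2}\le\varepsilon_N .\label{good2}
\end{gather}
\end{lemma}

For $t\ge1$, let $\cK_t$ be the set of $u$ such that
\begin{equation}\label{Kt}
u=\sqrt t\,(y+h),\quad y\in\cG,\quad\|h\|_{H^1}^2\le Mm,\qquad\|u\|_{p+1}\le Ma,\quad\|u\|_2\ge a/M .
\end{equation}
For $t<1$ put $\cK_t=\emptyset$. By (G2), the set of $u$ admitting no such decomposition has $\mu_t$-measure at most $e^{-Mm/2}$. In view of \eqref{transfer} and Lemma \ref{l:size}, we can fix $M$ so large that
\begin{equation}\label{Kprob}
\bQ(u(t)\notin\cK_t)\le3e^{-m},\qquad t\ge1 .
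\end{equation}

\begin{lemma}\label{l:bad}
For the solution with $U(0)=0$, with probability one, for every $t_0<\infty$,
\[
\int_0^\infty\mathbf 1\{t\le t_0\text{ or }u(t)\notin\cK_t\}\,(1+t)(1+[u(t)])^{p+1}dt<\infty .
\]
\end{lemma}

\begin{proof}
The integral over $[1,\infty)$ has finite expectation under $\bQ$, by \eqref{moments}, \eqref{Kprob} and the Cauchy--Schwarz inequality. By Corollary \ref{c:ac} it is finite almost surely. On $[0,1]$, $u$ is the first component of $\Psi_0$ plus a continuous $H^1$-valued process. Lemma \ref{l:bridge}(a) applies to the former at each time. The latter is controlled by $[h]\le C\|h\|_{H^1}$, see \eqref{EH1}.
\end{proof}

The last lemma is deterministic. Its proof is also in Appendix \ref{a:proofs}.

\begin{lemma}\label{l:det}
\textup{(a)} For $t\ge1$, $u\in\cK_t$ and $N\ge1$,
\[
j_N(u)\le CN^4a^2,\qquad
\Big|\Big(\frac{j_N(u)}{tN^3}\Big)^{1/2}-\frac1{\sqrt3}\Big|\le C\Big(\varepsilon_N+\sqrt{\frac mN}\Big),\qquad
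|\ell_N(u)|\le CN^2tm .
\]
\textup{(b)} Fix $c_0>0$. As $t\to\infty$, uniformly in $u\in\cK_t$ and $N\ge c_0m^3$,
\[
\ell_N(u)=\frac{\kappa tN}\pi\int_0^\pi|u|^{p-1}dx+o(tNm^2).
\]
\end{lemma}

\subsection{Consistency, asymptotic normality and bias}

\begin{proof}[Proof of Theorem \ref{th:est}]
Fix $t_0\ge1$, and call $t$ exceptional if $t\le t_0$ or $u(t)\notin\cK_t$. By \eqref{crude} and Lemma \ref{l:bad}, the exceptional times contribute $O(N^3)$ to $J_{N,T}$ and $O(N)$ to $\Lambda_{N,T}$. They contribute $O(1)$ to $\int_0^Tt\,dt$ and to
\[
X_T=\int_0^Tt\int_0^\pi|u(t,x)|^{p-1}dx\,dt .
\]
The implied constants are random, almost surely finite, and independent of $N$ and $T$. At all other times we use Lemma \ref{l:det}.

(i) The first bound of Lemma \ref{l:det}(a) gives $J_{N,T}\le CN^4T^{2-\alpha}+O(N^3)$. This is $o(T^2N^3)$ when $N/T^\alpha\to0$. When $N/T^\alpha\to\infty$, the second bound gives $j_N(u(t))=(1+o(1))tN^3/3$, uniformly over non-exceptional $t\le T$. Hence
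\begin{equation}\label{Jlimit}
J_{N,T}\sim T^2N^3/6\qquad\text{almost surely}.
\end{equation}
Since $\sigma^2/(12\lambda)=1/6$ in our normalization, this proves (i).

(ii) Let $\varepsilon>0$. The maximal inequality for the supermartingales $\exp(\pm\varepsilon\xi_{N,T}-\varepsilon^2J_{N,T}/2)$ gives
\[
\bP\big(\text{for some }T,\ J_{N,T}\ge N\text{ and }|\xi_{N,T}|\ge\varepsilon J_{N,T}\big)\le2e^{-\varepsilon^2N/2}.
\]
This is summable in $N$. Together with \eqref{Jlimit} it shows that $\xi_{N,T}/J_{N,T}\to0$ almost surely. The third bound of Lemma \ref{l:det}(a) gives $|\Lambda_{N,T}|\le CN^2T^{2+\alpha}+O(N)$, so $\Lambda_{N,T}/J_{N,T}=O(T^\alpha/N)$. By \eqref{error}, both estimators are strongly consistent.

By the Dambis--Dubins--Schwarz theorem and Brownian scaling, $(T^2N^3/6)^{-1/2}\xi_{N,T}$ is the value of a standard Brownian motion at the time $6J_{N,T}/(T^2N^3)$. This time tends to $1$ in probability, so the value converges in distribution to $\mathcal N(0,1)$. Slutsky's theorem and \eqref{error} give $TN^{3/2}(\widetilde\lambda_{N,T}-1)\to\mathcal N(0,12)$.

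(iii) By \eqref{interp} and \eqref{scales}, $\int_0^\pi|u|^{p-1}dx\asymp t^{2\alpha}$ on $\cK_t$. Thus $X_T\asymp T^{2+2\alpha}$ for large $T$, with deterministic constants. If $N\ge c_0T^{3\alpha}$, Lemma \ref{l:det}(b) applies at all non-exceptional $t\le T$. Since $t_0$ can be taken arbitrarily large,
\[
\Lambda_{N,T}=\frac{\kappa N}\pi X_T+o(NT^{2+2\alpha})\qquad\text{almost surely}.
\]
Dividing by \eqref{Jlimit} gives the formula in (iii). In particular, almost surely for large $T$,
\[
c\Big(\frac{T^{2+4\alpha}}N\Big)^{1/2}\le TN^{3/2}\big(\widehat\lambda_{N,T}-\widetilde\lambda_{N,T}\big)\le C\Big(\frac{T^{2+4\alpha}}N\Big)^{1/2}.
\]
If $N/T^{2+4\alpha}\to\infty$, the limit theorem for $\widehat\lambda_{N,T}$ follows from (ii). Otherwise the left side stays above a positive constant along a sequence $T\to\infty$. Along that sequence, (ii) gives $\liminf\bP(\widehat\lambda_{N,T}>1)>\frac12$, which excludes a centered normal limit.
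\end{proof}

\appendix

\section{Proofs of technical lemmas}\label{a:proofs}

\begin{proof}[Proof of Lemma \ref{l:bern}]
The integrands are even, so we may integrate over the circle. Put $\psi(y)=y^2\eta(y)$, and let $G$ be the even convex function with $G''=\eta$ and $G(0)=G'(0)=0$. The function $\eta$ increases with $|y|$, and $\eta(Ky)\le K^6\eta(y)$ for $K\ge1$. Consequently
\[
G(y)\asymp yG'(y)\asymp\psi(y),\qquad\psi(Ky)\le K^8\psi(y),\qquad\eta(y)z^2\le\psi(y)+\psi(z).
\]
Let $\vartheta$ be $2^j$ times the primitive of $\theta$ with mean zero. Choose $\tilde\varphi\in C_c^\infty((0,\infty))$ equal to one on $[\frac12,2]$. Then $\vartheta$ is obtained from $\theta$ by the Fourier multiplier $\tilde\varphi(2^{-j}|k|)/(i2^{-j}k)$, whose kernel is bounded in $L^1$ uniformly in $j$. Jensen's inequality for $G$ gives $\int\psi(\vartheta)\le C\int\psi(\theta)$, and so $\int\eta(\theta)\vartheta^2\le C\int\psi(\theta)$. Integrating by parts,
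\[
c\int\psi(\theta)\le\int\theta G'(\theta)=-2^{-j}\int\vartheta\,\eta(\theta)\,\partial_x\theta
\le C2^{-j}\Big(\int\psi(\theta)\Big)^{1/2}\Big(\int\eta(\theta)(\partial_x\theta)^2\Big)^{1/2},
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:bridge}]
(a) For $h\in H^1$, Parseval's identity and the Cauchy--Schwarz inequality give the first two of the bounds
\begin{equation}\label{EH1}
\begin{gathered}
\|\cE_N(h)\|_1\le2\|h\|_{H^1}^2,\qquad\|\cE_N(h)\|_\infty\le CN\|h\|_{H^1}^2,\\
N^{-1/2}\|\cE_N(h)^{1/2}\|_{p+1}\le CN^{-1/(p+1)}\|h\|_{H^1},
\end{gathered}
\end{equation}
and the third follows by interpolation. Thus $Y_N=N^{-1/2}\|\cE_N(y)^{1/2}\|_{p+1}$ is a Lipschitz function of $(z_k)$ along $\ell^2$, with constant $CN^{-1/(p+1)}$. At each $x$, $\cE_N(y)$ is a sum of three squares of centered Gaussian variables with variances at most $CN$. Hence $\bE Y_N\le C$. By (G2),
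\[
\bP\Big(\sup_NY_N>C+r\Big)\le\sum_N\exp\big(-cr^2N^{2/(p+1)}\big).
\]
Since $\bE y(x)^2\le C$, the moments of $\|y\|_{p+1}$ are bounded as well. This proves (a).

(b) By Egorov's theorem and inner regularity, it suffices to show that almost surely \eqref{good1} holds for $\phi$ with a random constant and the two left sides in \eqref{good2} tend to zero. The first bound in \eqref{good1} follows from (a). The odd periodic extension of $\phi$ is H\"older continuous of order $2/5$. This gives the second bound. By Jackson's theorem and the logarithmic growth of the Lebesgue constants, it gives $\|\Pi_N^\perp\phi\|_\infty=O(N^{-2/5}\log N)$ and hence the third.

The variable $N^{-3}j_N(\phi)-\frac13=N^{-3}\sum_{k\le N}k^2z_k^2-\frac13$ has second moment $O(1/N)$. Next let $c_k(x)=\sqrt{2/\pi}\cos(kx)$. For $\psi\in L^2(0,\pi)$,
\[
\inner{\psi}{\cD_N(\phi)}=\sum_{k,l\le N}z_kz_l\inner{\psi c_k}{c_l}+\sum_{k\le N<l}\frac kl\,z_kz_l\inner{\psi e_k}{e_l}.
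\]
By Bessel's inequality in $l$, each sum has variance at most $CN\|\psi\|_2^2$. The second sum is centered. The first has mean
\[
\frac1\pi\sum_{k\le N}\int_0^\pi\psi(x)(1+\cos2kx)\,dx=\frac N\pi\int_0^\pi\psi\,dx+O(N^{1/2}\|\psi\|_2).
\]
On even functions, evaluation of $\cM_N$ at a point is integration over $(0,\pi)$ against a function $\psi$ with $\int_0^\pi\psi\,dx=1$ and $\|\psi\|_2^2\le CN^{3/4}$. Therefore
\[
\sup_x\bE\Big|\frac{\cM_N\cD_N(\phi)(x)}N-\frac1\pi\Big|^2\le CN^{-1/4}.
\]
By (G3) and Minkowski's inequality, both left sides in \eqref{good2} have $r$-th moments $O(N^{-r/8})$ for every large $r$. The Borel--Cantelli lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:det}]
Write $u=\sqrt t(y+h)$ as in \eqref{Kt}.

(a) The first bound follows from $j_N(u)\le N^4\|u\|_2^2$. The second follows from \eqref{good2} and $\|A\Pi_Nh\|_2\le N\|h\|_{H^1}$. For the third, \eqref{classical} gives
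\[
|\ell_N(u)|\le\|A\Pi_Nu\|_{p+1}\|f(u)\|_{(p+1)/p}\le CN^2a^{p+1}=CN^2tm .
\]

(b) All $o(\cdot)$ terms below are uniform in $u\in\cK_t$ and $N\ge c_0m^3$. Since $\sqrt t=a\sqrt m$, the bounds \eqref{good1} and $\|h\|_{H^1}\le C\sqrt m$ imply
\begin{align*}
\|\Pi_K^\perp u\|_\infty&\le Ca\big(m^{1/2}K^{-1/3}+mK^{-1/2}\big),\\
|u(x)-u(x')|&\le Ca\big(m^{1/2}|x-x'|^{1/3}+m|x-x'|^{1/2}\big).
\end{align*}
As $N\ge c_0m^3$, it follows that
\begin{equation}\label{close}
\|\Pi_N^\perp u\|_\infty=o(a),\qquad\sup_{|x-x'|\le N^{-3/4}}|u(x)-u(x')|=o(a).
\end{equation}
Taking $K=\lceil m^2\rceil$ and using \eqref{classical}, we also get $\|u\|_\infty\le Ca\,m^{2/(p+1)}$. Hence the weight $\varpi=(a+|u|)^{p-1}$ satisfies
\[
\|\varpi\|_{(p+1)/(p-1)}\le Cm^2,\qquad\|\varpi\|_\infty=o(m^4).
\]
H\"older's inequality, \eqref{good1} and \eqref{EH1} then give
\begin{equation}\label{weighted}
\int_0^\pi\varpi\,\cE_N(y)\,dx\le CNm^2,\qquad\int_0^\pi\varpi\,\cE_N(h)\,dx=o(m^5)=o(Nm^2).
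\end{equation}

If $a\to\infty$ and $|z-z'|=o(a)$, then uniformly in $z\in\R$,
\begin{equation}\label{freeze}
\big||z'|^{p-1}-|z|^{p-1}\big|+\big|f'(z')-\kappa|z|^{p-1}\big|=o\big((a+|z|)^{p-1}\big).
\end{equation}
For the first term, divide $z$ and $z'$ by $a+|z|$ and use uniform continuity on compact sets. For the second, use in addition that $|f'(z')-\kappa|z'|^{p-1}|\le\varepsilon|z'|^{p-1}+C_\varepsilon$ for every $\varepsilon>0$.

By \eqref{close} and \eqref{freeze}, both factors $f'$ in \eqref{split} equal $\kappa|u|^{p-1}+o(\varpi)$. Moreover $|\cD_N|\le\cE_N$ and
\[
|\cD_N(y+h)-\cD_N(y)|\le2\,\cE_N(y)^{1/2}\cE_N(h)^{1/2}+\cE_N(h).
\]
With \eqref{weighted} and the Cauchy--Schwarz inequality, this gives
\[
\ell_N(u)=\kappa t\int_0^\pi|u|^{p-1}\cD_N(y)\,dx+o(tNm^2).
\]
Again by \eqref{close} and \eqref{freeze}, $|u|^{p-1}=\cM_N|u|^{p-1}+o(\varpi)$. The operator $\cM_N$ is symmetric on even functions. Using \eqref{weighted} and then \eqref{good2}, we conclude that
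\begin{align*}
\int_0^\pi|u|^{p-1}\cD_N(y)\,dx&=\int_0^\pi|u|^{p-1}\cM_N\cD_N(y)\,dx+o(Nm^2)\\
&=\frac N\pi\int_0^\pi|u|^{p-1}dx+o(Nm^2).\qedhere
\end{align*}
\end{proof}

\section{Elements of Gaussian analysis}\label{a:gauss}

We list the standard facts used above; see \cite{Bog,Le}, and \cite{NP} for (G3). Let $y$ be a centered Gaussian element of a separable Hilbert space, and let $\mathcal B$ be the closed unit ball of its Cameron--Martin space.

\smallskip\noindent
(G1) \emph{Fernique's theorem.} If a lower semicontinuous seminorm $[\,\cdot\,]$ is almost surely finite at $y$, then $(\bE[y]^r)^{1/r}\le C\sqrt r$ for all $r\ge1$.

\smallskip\noindent
(G2) \emph{Isoperimetry and concentration} (Borell, Sudakov--Tsirelson). If $\cG$ is compact and $\bP(y\in\cG)\ge\frac12$, then $\bP(y\notin\cG+r\mathcal B)\le e^{-r^2/2}$ for $r\ge0$. If a measurable function $\Phi$ is $K$-Lipschitz along the Cameron--Martin space, then $\bP(\Phi(y)>\bE\Phi(y)+r)\le e^{-r^2/(2K^2)}$.

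\smallskip\noindent
(G3) \emph{Hypercontractivity.} If $X$ lies in the sum of the Wiener chaoses of order at most two, then $\bE|X|^r\le C_r(\bE X^2)^{r/2}$ for all $r\ge2$.

\smallskip\noindent
(G4) \emph{Kakutani's criterion.} If $\Sigma_k$ are positive definite $2\times2$ matrices with $\sum_k\|\Sigma_k-sI\|^2<\infty$ for some $s>0$, then $\bigotimes_k\mathcal N(0,\Sigma_k)$ and $\bigotimes_k\mathcal N(0,sI)$ are equivalent.

\end{document}
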